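\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{Empirical phi-divergence test statistics in the logistic
regression model with many nuisance parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical phi-divergence test statistics are known to be asymptotically
chi-square for a simple hypothesis on a fixed number $q$ of logistic
regression coefficients. We extend this result to hypotheses on $k$ of the $q$
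coefficients, the others being profiled out, when $k$ and $q$ may grow with the
sample size $n$. The covariates are sub-Gaussian, and neither sparsity nor
correct specification is required. The $\chi^2_k$ approximation is valid if
$q^4=o(kn^2)$. For significance tests on covariates with a linear conditional
mean, it is valid under the weaker condition $kq^2=o(n^2)$. If the conditional
covariance is constant and the null fit is stable, an explicit correction
factor extends the range to $k^2q=o(n^2)$. This allows $q$ to be proportional
to $n$, and for Gaussian covariates it covers the region where the maximum
likelihood estimator exists. We also show that the first condition has the
right order for $k=1$, and that the second is necessary when $k^2q=o(n^2)$ and
$q/n$ stays below a constant.
\end{abstract}

\section{Introduction}

Empirical likelihood, due to Owen \cite{owe90} and developed for estimating
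equations by Qin and Lawless \cite{qila94}, tests a hypothesis by measuring how
much the sample must be reweighted in order to satisfy it. The empirical
likelihood ratio test statistic (ELRT) uses the Kullback--Leibler divergence
for this purpose. Felipe, Garc\'{\i}a-Segador, Mart\'{\i}n, Miranda and Pardo
\cite{fel21} showed that in logistic regression every phi-divergence leads to
the same chi-square limit. Their theorem concerns a simple hypothesis in fixed
dimension, and they leave composite hypotheses for future work. In
applications, however, some coefficients are usually tested while many others
are estimated.

In fixed dimension, composite hypotheses are treated in \cite{qila94} for the
ELRT and in \cite{bamapa15} for phi-divergences. For a simple hypothesis in
growing dimension $q$, the ELRT was calibrated for $q=o(n^{1/3})$ in
\cite{hjo09} and for rates approaching $n^{1/2}$ in \cite{che09}. Recently Shen
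and Xu \cite{shxu26} reached $q^3\log^2n=o(n^2)$ for sub-Gaussian estimating
functions. When a growing number of parameters is estimated by empirical
likelihood, the distribution theory of \cite{leta12,cha15} needs conditions of
the type $q^5=o(n)$. Larger dimensions have been handled by changing the
statistic, under sparsity in \cite{cha21} and through a modified jackknife for
linear regression in \cite{maot21}. For the \emph{parametric} logistic
likelihood ratio, with Gaussian covariates, $q$ proportional to $n$ and a fixed
number of tested coefficients, the limit is a rescaled chi-square
\cite{sur19,suca19,zha22}.

In this paper we study the ELRT and the whole phi-divergence family when $k$
coefficients are tested and $m=q-k$ are profiled out. We obtain a $\chi^2_k$
approximation in the following ranges.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Growth condition & For fixed $k$\\ \hline
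Any null value (Theorem \ref{general}) & $q^4=o(kn^2)$ & $q=o(\sqrt n)$\\
Significance test (Theorem \ref{signif}(a)) & $kq^2=o(n^2)$ & $q=o(n)$\\
Corrected test (Theorem \ref{signif}(b)) & $k^2q=o(n^2)$ & $q$ of order $n$\\
\hline
\end{tabular}
\end{center}

The last two lines need assumptions on the conditional law of the tested
covariates. For $k=q$ the first line reads $q=o(n^{2/3})$, so in the logistic
model it contains the rate of \cite{shxu26}, without the logarithm. Our main
concern is the case $m\to\infty$. There the profile problem is not convex, and
its global optimum has to be located even when the nuisance parameter is not
estimated consistently. We use the structure of logistic regression to do so,
whereas several of the papers above allow general estimating equations.

Let us fix the notation. For each $n$, let $(X_i,Y_i)$, $i=1,\dots,n$, be
independent copies of $(X,Y)\in\RR^q\times\{0,1\}$. We split $X=(Z,W)$ and
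$\beta=(\theta,\gamma)$, with $Z,\theta\in\RR^k$ and $W,\gamma\in\RR^m$,
$k\ge1$, $m\ge0$. The dimensions and the law of $(X,Y)$ may depend on $n$. The
design matrix is $\XX=(\ZZ,\WW)$. With $\pi(x)=e^x/(1+e^x)$, put
\[
g(X,Y,\beta)=X\,(Y-\pi(X^T\beta)).
\]
The true parameter is the solution of $E[g(X,Y,\beta)]=0$, whether or not the
logistic model is correct. We test
\begin{equation}\label{H0}
H_0:\theta=\theta_0\quad\text{versus}\quad H_1:\theta\ne\theta_0 .
\end{equation}
Let $p(\beta)$ maximize $\prod_ip_i$ among the positive probability vectors
with $\sum_ip_ig(X_i,Y_i,\beta)=0$. Let $\Phi$ be the class of twice
differentiable convex functions on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$ and
$\phi''(1)>0$. For $\phi\in\Phi$, set
\begin{equation}\label{T}
T_n^\phi(\beta)=\sum_{i=1}^nf(np_i(\beta)),\qquad
f(w)=\frac{2w\,\phi(1/w)}{\phi''(1)},
\end{equation}
and $T_n^\phi(\beta)=\infty$ if $p(\beta)$ does not exist. The function $f$ is
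convex, with $f(1)=f'(1)=0$ and $f''(1)=2$. The ELRT corresponds to
$f_0(w)=2(w-1-\log w)$. The result that we extend is the following.

\begin{theorem}[{\cite[Theorem 2]{fel21}}]\label{old}
Let $q$ and the law of $(X,Y)$ be fixed, with true parameter $\beta_0$. Under
the regularity conditions of \cite{fel21}, $T_n^\phi(\beta_0)$ converges in law
to $\chi_q^2$ for every $\phi\in\Phi$.
\end{theorem}

Our basic conditions are the next two, where $K$ does not depend on $n$.

\begin{itemize}
\item {\bf C1.} The matrix $\Sigma=E[XX^T]$ is positive definite, and
$E\exp\{(v^TX)^2/K^2\}\le2$ whenever $v^T\Sigma v=1$.
\item {\bf C2.} $E[g(X,Y,\beta_0)]=0$ for some $\beta_0=(\theta_0,\gamma_0)$
with $\beta_0^T\Sigma\beta_0\le K^2$.
\end{itemize}

The covariates need not be centred, so an intercept is allowed. For
significance tests we also use the following conditions.

\begin{itemize}
\item {\bf C3.} $\theta_0=0$, and $Z=\Gamma W+U$ for a matrix $\Gamma$, with
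$E[U\mid W,Y]=0$. Whenever $E(v^TU)^2=1$, we have
$E[\exp\{(v^TU)^2/K^2\}\mid W,Y]\le2$ and $E[(v^TU)^2\mid W,Y]\ge K^{-2}$.
\item {\bf C4.} $E[UU^T\mid W,Y]=E[UU^T]$.
\end{itemize}

Neither $\Gamma$ nor the law of $U$ has to be known. If the logistic model is
correct and $\theta=0$, then $Y$ and $Z$ are independent given $W$, so {\bf C3}
and {\bf C4} only concern the covariates. They then hold for centred Gaussian
$X$. They also hold for a sub-Gaussian $Z$ independent of $W$, such as a
randomized treatment, when $W$ contains an intercept.

The paper is organized as follows. Section 2 defines the statistics for
\eqref{H0} and derives their asymptotic distribution. Section 3 examines the
size of the tests when the growth conditions fail. Section 4 contains some
conclusions.

\section{Empirical phi-divergence test statistics for composite hypotheses}

A restricted empirical maximum likelihood estimator (EMLE) is any global
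maximizer $\tilde\gamma$ of $\prod_ip_i(\theta_0,\gamma)$ over $\RR^m$. We can
either plug it into \eqref{T}, in the spirit of \cite{bamapa15}, or minimize
the divergence itself.

\begin{definition}
The empirical phi-divergence test statistics for \eqref{H0} are
\[
T_n^\phi(\theta_0,\tilde\gamma)\qquad\text{and}\qquad
\inf_{\gamma\in\RR^m}T_n^\phi(\theta_0,\gamma),
\]
the first being $\infty$ if there is no restricted EMLE. We write $T_n^\phi$
for either of them.
\end{definition}

For $m=0$ both reduce to the statistic of Theorem \ref{old}. From now on
$\phi\in\Phi$ is fixed. \emph{If $k$ is unbounded, we also assume that $\phi$
is of class $C^4$ near $1$}, as all power divergences are. We write
$T_n\approx\chi^2_k$ when
\[
\sup_x|\Pr(T_n\le x)-\Pr(\chi^2_k\le x)|\longrightarrow0 .
\]

Let $\cX$ and $\cW$ be the column spaces of $\XX$ and $\WW$, with orthogonal
projections $\Pi_\cX$ and $\Pi_\cW$. The statistics depend on the design only
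through $\cX$ and $\ZZ\theta_0+\cW$. Standardizing $W$ and the residual of the
linear projection of $Z$ on $W$, we may therefore assume in all proofs that
$\Sigma=I_q$. Under {\bf C3} we then have $\Gamma=0$ and $Z=U$. If $m=0$, all
terms involving $W$ are omitted.

Products and functions of vectors of $\RR^n$ are taken coordinatewise. We write
$\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the
Frobenius norm. The letters $c,C$ denote positive constants, independent of
$n$, that may change from line to line. For $\eta\in\RR^n$, put
\[
r(\eta)=(Y_i-\pi(\eta_i))_{i\le n},\qquad
\ell_i(\eta_i)=\log(1+e^{\eta_i})-Y_i\eta_i .
\]
The loss $\ell_i$ is convex, $\ell_i'=-r_i$, and
$0\le\ell_i(x)\le\log2+|x|$. We also use the convex function
$\psi(x)=x^2/(1+|x|)$, which satisfies $\psi(x+y)\le2\psi(x)+2\psi(y)$.

\subsection{A deterministic expansion}

We first show that an approximate solution of the Lagrange equations determines
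the global value of $T_n^\phi$. The design enters through the following
property of a subspace $\mathcal V\subset\RR^n$ and a vector $\eta$, where
$L\ge1$:
\begin{equation}\label{spread}
\|v\|_1\ge\sqrt n\,\|v\|/L\quad\text{for all }v\in\mathcal V,
\qquad \|\eta\|\le L\sqrt n .
\end{equation}

\begin{lemma}\label{lspread}
Assume \eqref{spread}. There is $c=c(L)>0$ such that, for all
$v\in\mathcal V$,
\begin{enumerate}
\item[(i)] $\sum_{i\in\cI}v_i^2\ge c\|v\|^2$ whenever $|\cI^c|\le n/(4L^2)$;
\item[(ii)] $\sum_i\pi'(\eta_i)v_i^2\ge c\|v\|^2$ and
$\sum_ir_i(\eta)^2v_i^2\ge c\|v\|^2$;
\item[(iii)] $v^T(\pi(\eta+v)-\pi(\eta))\ge c\min\{\|v\|^2,\sqrt n\|v\|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\cI$ as in (i),
$\sum_\cI|v_i|\ge\|v\|_1-|\cI^c|^{1/2}\|v\|\ge\sqrt n\|v\|/(2L)$. The
Cauchy--Schwarz inequality gives (i). The set
$\cI_0=\{i:|\eta_i|\le4L^2\}$ has $|\cI_0^c|\le n/(16L^2)$. On $\cI_0$ we have
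$|r_i(\eta)|\ge\pi'(\eta_i)\ge c$, which gives (ii). The summands in (iii) are
nonnegative, and on $\cI_0$ they are at least $c\psi(v_i)$. By Jensen's
inequality, $\sum_{\cI_0}\psi(v_i)\ge n\psi(\|v\|/(2L\sqrt n))$, and (iii)
follows.
\end{proof}

Let $\XX$ have rank $q$, and let $\nu$ be the largest diagonal entry of
$\Pi_\cX$. Then $\nu\ge1/n$, and $\|v\|_\infty\le\sqrt\nu\|v\|$ for $v\in\cX$.
Take a trial linear predictor $\eta\in\ZZ\theta_0+\cW$ and a trial multiplier
$a\in\cX$. Define $r=r(\eta)$, $d=\pi'(\eta)$, $b=ar$,
$\ell^*=\max_i\ell_i(\eta_i)$, and
\begin{gather*}
\eps=\|\Pi_\cX((1-b)r)\|+\|\Pi_\cW(ad)\|+\|a^2\|,\\
\Lambda=1+\min\{\ell^*,\nu\|a\|^2\},\qquad
\tau=\Lambda\|a\|_\infty+\eps\sqrt\nu .
\end{gather*}

\begin{lemma}\label{key}
Assume \eqref{spread} for $\cX$ and $\eta$. Let $f$ be convex on $(0,\infty)$
and $C^4$ near $1$, with $f(1)=f'(1)=0$ and $f''(1)=2$. Put
\[
Q_f=\sum_{i=1}^n\lambda_f(b_i),\qquad
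\lambda_f(x)=2x-x^2-\tfrac16f'''(1)x^3 .
\]
There are $\tau_0,C>0$, depending only on $L$ and $f$, such that the following
holds if $\tau\le\tau_0$. A restricted EMLE exists, each one satisfies
$\|np(\theta_0,\tilde\gamma)-1\|_\infty\le C\tau$, and both statistics built
from $f$ differ from $Q_f$ by at most $C\eps^2$.
\end{lemma}

\begin{proof}
We take $\tau_0$ small whenever needed; note that $\|b\|_\infty\le\tau$. Call
$(w,\Delta)\in(0,\infty)^n\times\cW$ \emph{feasible} if
$\XX^T(w\tilde r)=0$, where $\tilde r=r(\eta+\Delta)$. We do not impose
$\sum w_i=n$. Each $\gamma$ for which $p(\theta_0,\gamma)$ exists gives a
feasible pair with $w=np(\theta_0,\gamma)$. Write
\[
\rho=r-\tilde r,\qquad\delta=w-1+b,\qquad
\cE=\sum\psi(\delta_i),\qquad F(w)=\sum f(w_i).
\]
Then $|\rho_i|\le\min\{1,|\Delta_i|\}$,
$|\rho_i-d_i\Delta_i|\le\Delta_i^2$ and $\rho_i\Delta_i\ge0$.

\emph{Step 1: expansion of the divergence.} By Taylor's formula at $1$,
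\[
f(w_i)+2b_iw_i-\lambda_f(b_i)
=\bigl[f(w_i)-f(1-b_i)-f'(1-b_i)\delta_i\bigr]+O(b_i^2|\delta_i|+b_i^4).
\]
The bracket is at least $c\psi(\delta_i)$, because $f$ is convex and $f''\ge1$
near $1$. It is at most $C\psi(\delta_i)$ if $|\delta_i|$ is below a constant
$s_0>0$. The term $O(b_i^2|\delta_i|)$ is at most
$\frac c2\psi(\delta_i)+Cb_i^4$ in absolute value: use Young's inequality if
$|\delta_i|\le1$, and $|b_i|\le\tau$ otherwise. Since $\sum b_i^4\le\eps^2$,
\begin{equation}\label{two}
c\cE-C\eps^2\le F(w)+2b^Tw-Q_f\le C(\cE+\eps^2),
\end{equation}
where the upper bound requires $\|\delta\|_\infty\le s_0$.

\emph{Step 2: a good feasible pair.} By Lemma \ref{lspread}(ii) there is
$v\in\cX$ with $\Pi_\cX(r^2v)=\Pi_\cX((1-b)r)$ and $\|v\|\le C\eps$. Thus
$\|v\|_\infty\le C\tau$, and $w=1-b-rv$, $\Delta=0$ is feasible. For this pair
$b^Tw=a^T(wr)=0$ and $\cE\le C\eps^2$. Hence \eqref{two} gives, for a constant
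$C_1$,
\begin{equation}\label{level}
F(w)\le Q_f+C_1\eps^2 .
\end{equation}

\emph{Step 3: localization.} Consider any feasible pair satisfying
\eqref{level}. Since $\sum(b_i-b_i^2)=a^T((1-b)r)\le\eps\|a\|$, we have
$Q_f\le C(\|a\|^2+\eps^2)$. As $f(x)\ge c\psi(x-1)$, it follows that
$\cE\le C(\|a\|^2+\eps^2)$. Moreover, $\Lambda\|a\|^2\le\tau^2n$ and
$\Lambda\eps^2\le\eps^2+\tau^2\|a\|^2\le2\tau^2n$. Therefore
\begin{equation}\label{apriori}
\min\{\ell^*,\nu\cE\}\le C\Lambda,\qquad \eps^2+\Lambda\cE\le C\tau^2n .
\end{equation}
The constraint $\Delta^T(w\tilde r)=0$ can be written as
\[
\sum(1-b_i)\rho_i\Delta_i=\Delta^T((1-b)r)+\sum\delta_i\tilde r_i\Delta_i .
\]
All $\delta_i$ exceed $-2$. The indices with $\delta_i\le2$ contribute at most
$\sqrt{3\cE}\,\|\Delta\|$ to the last sum. For the others,
$0<\delta_i\le\frac32\psi(\delta_i)$. In addition,
$\tilde r_i\Delta_i\le\sqrt\nu\|\Delta\|$, and convexity gives
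$\tilde r_i\Delta_i\le\ell_i(\eta_i)-\ell_i(\eta_i+\Delta_i)\le\ell^*$. By
Lemma \ref{lspread}(iii),
\[
c\min\{\|\Delta\|^2,\sqrt n\|\Delta\|\}
\le(\eps+\sqrt\cE)\|\Delta\|+\cE\min\{\ell^*,\sqrt\nu\|\Delta\|\}.
\]
If $\|\Delta\|>\sqrt n$, division by $\sqrt n\|\Delta\|$ and \eqref{apriori}
give
\[
c\le(\eps+\sqrt\cE)/\sqrt n+\min\{\cE\ell^*/n,(\nu\cE^2/n)^{1/2}\}\le C\tau,
\]
which is impossible for small $\tau$. So $\|\Delta\|\le\sqrt n$, and then
$\|\Delta\|^2\le C(\eps^2+\cE+\cE\min\{\ell^*,\nu\cE\})$. In particular,
\begin{equation}\label{Delta}
\|\Delta\|^2\le C(\eps^2+\Lambda\cE),\qquad
\|\Delta\|\le C(\eps+\sqrt\cE+\sqrt\nu\,\cE).
\end{equation}

\emph{Step 4: the global lower bound.} For the same pair, the constraint
$a^T(w\tilde r)=0$ gives
\[
b^Tw=\sum a_iw_i\rho_i=(ad)^T\Delta-\sum a_ib_i\rho_i
+\sum a_i(\rho_i-d_i\Delta_i)+\sum a_i\delta_i\rho_i .
\]
Since $|\delta_i\rho_i|\le2\psi(\delta_i)+\Delta_i^2$, the two bounds in
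\eqref{Delta} yield
\[
|b^Tw|\le\eps\|\Delta\|+C\|a\|_\infty(\|\Delta\|^2+\cE)
\le C(\eps^2+\eps\sqrt\cE+\tau\cE).
\]
By \eqref{two}, $F(w)\ge Q_f+c\cE-C\eps^2$. Comparing with \eqref{level}, we
obtain
\begin{equation}\label{small}
\cE\le C\eps^2,\qquad\|\Delta\|\le C\eps,\qquad|b^Tw|\le C\eps^2 .
\end{equation}
It also follows that $F(w)\ge Q_f-C\eps^2$ for \emph{every} feasible pair,
since this is trivial when \eqref{level} fails. This is the lower bound for
both statistics.

\emph{Step 5: the restricted EMLE.} Apply Steps 1--4 to $f_0$, and let
$F_0(w)=\sum f_0(w_i)$. The feasible pairs satisfying \eqref{level} for $f_0$
form a nonempty compact set, by Step 2, \eqref{small} and the fact that
$f_0\to\infty$ at $0$ and at $\infty$. So $F_0$ attains its minimum over the
feasible pairs. Rescaling $w$ to have sum $n$ preserves feasibility and lowers
$F_0$, and then $F_0(w)=-2\sum\log w_i$. Hence the minimizers correspond
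exactly to the restricted EMLEs.

Let $(w,\Delta)$ be a minimizer. It satisfies \eqref{small}, so
$\|\Delta\|_\infty\le C\tau$. The Lagrange condition in $w$ is
$1/w=1+\tilde r\tilde a$ for some $\tilde a\in\cX$. Let
$\cI=\{i\in\cI_0:|\delta_i|\le1/4\}$, with $\cI_0$ as in the proof of Lemma
\ref{lspread}. Then $|\cI^c|\le n/(16L^2)+20\cE\le n/(4L^2)$. For $i\in\cI$ we
have $|\tilde r_i|\ge c$, $w_i\ge1/2$, and
\[
|\tilde r_i(\tilde a_i-a_i)|=|w_i^{-1}-1-b_i+a_i\rho_i|
\le C(b_i^2+|\delta_i|+|\Delta_i|).
\]
Lemma \ref{lspread}(i) and \eqref{small} give $\|\tilde a-a\|\le C\eps$. Hence
$\|\tilde a\|_\infty\le C\tau$ and $\|w-1\|_\infty\le C\tau$. The upper bound
in \eqref{two} now applies to $f$, and with \eqref{small} it gives
$F(w)\le Q_f+C\eps^2$. This bounds both statistics from above.
\end{proof}

We shall take $\eta=\eta^0+u$, with $\eta^0\in\ZZ\theta_0+\cW$ and $u\in\cW$.
Put $r^0=r(\eta^0)$ and $d^0=\pi'(\eta^0)$. As the derivatives of $\pi$ are
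bounded, Taylor's formula gives
\begin{align}
\eps&\le\|\Pi_\cX(r^0-d^0u-(r^0)^2a)\|+\|\Pi_\cW(d^0a)\|
+C(\|a^2\|+\|u^2\|),\label{eps}\\
Q_f&=2a^Tr^0-2a^T(d^0u)-\|r^0a\|^2
+\sum(c_{1i}a_i^3+c_{2i}a_i^2u_i+c_{3i}a_iu_i^2)\nonumber\\
&\quad+O(\|a^2\|^2+\|u^2\|^2),\label{Q}
\end{align}
where the $c_{ji}$ are bounded functions of $(Y_i,\eta_i^0)$.

In Theorems \ref{general} and \ref{signif} it suffices to treat $f$ of class
$C^4$ near $1$. Indeed, their proofs show that $\tau=o_p(1)$ and that the
statistics equal $Q+o_p(\sqrt k)$, where $Q=O_p(k)$ does not depend on $f$. Let
$k$ be bounded and let $f$ come from any $\phi\in\Phi$. Define $f_s(1+x)=x^2$
for $|x|\le s$ and $f_s(1+x)=2s|x|-s^2$ otherwise. Since $f'$ is nondecreasing
and $f''(1)=2$, for each $\sigma\in(0,1)$ there is $s>0$ such that
$f\ge(1-\sigma)f_s$ everywhere and $f\le(1+\sigma)f_s$ on $[1-s,1+s]$. Applying
the result to $f_s$ and letting $\sigma\to0$ gives $T_n^\phi=Q+o_p(1)$.

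\subsection{Asymptotic distribution}

We call a random vector $x$ sub-Gaussian if $E\exp\{(v^Tx)^2/C^2\}\le2$ for all
unit vectors $v$, with $C$ independent of $n$. We use three standard facts
\cite{ver18}, in which $q,k\ge1$ are arbitrary and $s\ge1$.

\begin{itemize}
\item[(F1)] If the $x_i$ are independent, centred and sub-Gaussian, and
$\|e\|\le1$, then $\sum e_ix_i$ is sub-Gaussian. A sub-Gaussian $x\in\RR^q$
satisfies $\Pr(\|x\|>C\sqrt{q+s})\le2e^{-s}$.
\item[(F2)] If the $x_i\in\RR^q$ are i.i.d.\ and sub-Gaussian, and $q+s\le2n$,
then $\|n^{-1}\sum x_ix_i^T-E[x_1x_1^T]\|\le C\sqrt{(q+s)/n}$ with probability
at least $1-2e^{-s}$.
\item[(F3)] If $\ZZ$ has independent centred sub-Gaussian rows in $\RR^k$ and
$G$ is a fixed symmetric matrix, then, with probability at least $1-2e^{-s}$,
\[
\|\ZZ^TG\ZZ-E[\ZZ^TG\ZZ]\|\le C\{\|G\|_F\sqrt{k+s}+\|G\|(k+s)\}.
\]
\end{itemize}

The last fact is the Hanson--Wright inequality applied to $\ZZ v$ for $v$ in a
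$1/4$-net of the sphere. The next lemma controls the terms of \eqref{Q}.
Leave-one-out cancellation is used for the same purpose, for a simple
hypothesis, in \cite{shxu26}.

\begin{lemma}\label{poly}
Let $(x_i,y_i,z_i,\zeta_i)$, $i\le n$, be independent quadruples of
sub-Gaussian vectors in $\RR^q$, with $q\le n$ and $E\zeta_i=0$. Let
$\bar\zeta=n^{-1}\sum\zeta_i$. Then
$\|x_i^T\bar\zeta\|_{L^s}\le C_s\sqrt{q/n}$ for each $s\ge1$, and both
\[
\sum_i\bar\zeta^T(x_iy_i^T-E[x_iy_i^T])\bar\zeta\qquad\text{and}\qquad
\sum_i(x_i^T\bar\zeta)(y_i^T\bar\zeta)(z_i^T\bar\zeta)
\]
have $L^1$ norm $O(q^2/n+q/\sqrt n)$.
\end{lemma}

\begin{proof}
Put $\bar\zeta_i=\bar\zeta-\zeta_i/n$ and
$\bar\zeta_{ij}=\bar\zeta_i-\zeta_j/n$ for $j\ne i$. By (F1) and conditioning,
\begin{equation}\label{mom}
\|x_i^T\bar\zeta_i\|_{L^s}\le C_s\sqrt{q/n},\quad
\|x_i^T\zeta_j/n\|_{L^s}\le C_s\sqrt q/n,\quad
\|x_i^T\zeta_i/n\|_{L^s}\le C_sq/n .
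\end{equation}
This proves the first claim.

Let $\xi_i(v)$ be a function of the $i$th quadruple with mean zero for each
fixed $v$. For $i\ne j$, the expectation
$E[\xi_i(\bar\zeta_i)\xi_j(\bar\zeta_j)]$ is unchanged if we subtract
$\xi_i(\bar\zeta_{ij})$ from the first factor and $\xi_j(\bar\zeta_{ij})$ from
the second. Indeed, each added product vanishes on integrating over the $i$th
or the $j$th quadruple. Hence
\begin{equation}\label{loo}
E\Bigl(\sum_i\xi_i(\bar\zeta_i)\Bigr)^2\le\sum_iE\xi_i(\bar\zeta_i)^2
+\sum_{i\ne j}E\bigl(\xi_i(\bar\zeta_i)-\xi_i(\bar\zeta_{ij})\bigr)^2 .
\end{equation}

Now let $A_i$ be centred symmetric matrices depending on the $i$th quadruple,
such that $\|u^TA_iv\|_{L^2}\le C$ and $\|u^TA_i\zeta_i\|_{L^2}\le Cq$ for all
fixed unit vectors $u,v$. With $B=n^{-1}\sum A_i\zeta_i$,
\[
\sum\bar\zeta^TA_i\bar\zeta=\sum\bar\zeta_i^TA_i\bar\zeta_i
+2\bar\zeta^TB-n^{-2}\sum\zeta_i^TA_i\zeta_i .
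\]
By \eqref{loo}, the first sum on the right has second moment at most
$Cn(q/n)^2+Cn^2(q/n^2)(q/n)=O(q^2/n)$. We have $\|EB\|\le Cq$ and
$E\|B-EB\|^2\le Cq^3/n$, so $E|\bar\zeta^TB|\le C(q/\sqrt n+q^2/n)$. Finally
$E|\zeta_i^TA_i\zeta_i|\le Cq^2$. Thus
\begin{equation}\label{quad}
E\Bigl|\sum\bar\zeta^TA_i\bar\zeta\Bigr|\le C(q^2/n+q/\sqrt n).
\end{equation}
The symmetric part of $x_iy_i^T-E[x_iy_i^T]$ is such an $A_i$, which proves the
quadratic claim.

For the cubic claim, put $P_i(v)=(x_i^Tv)(y_i^Tv)(z_i^Tv)$ and
$\xi_i(v)=P_i(v)-E[P_i(v)]$ for fixed $v$. By \eqref{mom} and H\"older's
inequality, $E|\xi_i(\bar\zeta)-\xi_i(\bar\zeta_i)|\le C(q/n)^2$. By
\eqref{loo}, the second moment of $\sum\xi_i(\bar\zeta_i)$ is at most
$Cn(q/n)^3+Cn^2(q/n^2)(q/n)^2=O(q^2/n)$. So $\sum\xi_i(\bar\zeta)$ has the
required order. Write $\sum E[P_i(v)]=n\,\Xi(v,v,v)$, where $\Xi$ is a
symmetric trilinear form with $|\Xi(u,v,w)|\le C\|u\|\|v\|\|w\|$. Then
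$n\,\Xi(\bar\zeta,\bar\zeta,\bar\zeta)=\sum\bar\zeta^TA_i\bar\zeta$ with
$A_i=\Xi(\zeta_i,\cdot,\cdot)$, and \eqref{quad} applies again.
\end{proof}

The following lemma is of a known type (compare \cite{hjo09}). We prove it by
Lindeberg's method.

\begin{lemma}\label{clt}
Let $\zeta_1,\dots,\zeta_n\in\RR^k$ be independent, centred and sub-Gaussian,
with $n^{-1}\sum E[\zeta_i\zeta_i^T]=I_k$ and $k=o(n)$. Then
$n\|\bar\zeta\|^2+o_p(\sqrt k)\approx\chi_k^2$.
\end{lemma}

\begin{proof}
The variable $n^{-1}\sum\|\zeta_i\|^2$ has mean $k$ and variance
$O(k^2/n)=o(k)$. So
\[
\frac{n\|\bar\zeta\|^2-k}{\sqrt k}
=\frac1{n\sqrt k}\sum_{i\ne j}\zeta_i^T\zeta_j+o_p(1).
\]
Replace the $\zeta_i$ one at a time by centred Gaussian vectors with the same
covariances. The normalized sum is affine in each $\zeta_i$, and its part
containing $\zeta_i$ has third absolute moment $O(n^{-3/2})$. Hence the
expectation of a test function with three bounded derivatives changes in total
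by $O(n^{-1/2})$. For Gaussian vectors $n\|\bar\zeta\|^2$ is exactly
$\chi^2_k$. Along subsequences where $k$ is constant or tends to infinity,
$(\chi_k^2-k)/\sqrt k$ has a continuous limit law. The theorems of Slutsky and
P\'olya complete the proof.
\end{proof}

The bounds in these two proofs depend only on the dimensions and the
sub-Gaussian constants, so both lemmas can be applied conditionally.

Let $\hat\gamma$ be the ordinary maximum likelihood estimator (MLE) under
$H_0$, which minimizes $\sum\ell_i(Z_i^T\theta_0+W_i^T\gamma)$. When $q$ is of
order $n$ we need the null fit to be stable, in the following sense.

\begin{itemize}
\item {\bf C5.} $q\le n/2$ for large $n$, and for some constant $K'$ the
following holds with probability tending to one:
$\|\XX v\|_1\ge n(v^T\Sigma v)^{1/2}/K'$ for all $v$, and $\hat\gamma$ exists,
with $\hat\beta^T\Sigma\hat\beta\le K'^2$ for
$\hat\beta=(\theta_0,\hat\gamma)$.
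\end{itemize}

Under {\bf C1}, (F2) gives $\|\XX\|\le C_0\sqrt n$ with probability tending to
one. So {\bf C5} implies the first part of \eqref{spread} for $\cX$, as well as
$\|\XX v\|\ge\sqrt n\|v\|/K'$. Together with (F1), this yields
\begin{equation}\label{lev}
\|\Pi_\cX y\|\le\frac{K'\|\XX^Ty\|}{\sqrt n},\qquad
\|\Pi_\cW y\|\le\frac{K'\|\WW^Ty\|}{\sqrt n},\qquad
\nu=O_p\Bigl(\frac{q+\log n}n\Bigr).
\end{equation}

\begin{lemma}\label{design}
Assume {\bf C1} and {\bf C2}.
\begin{enumerate}
\item[(a)] There is $\kappa_0=\kappa_0(K)>0$ such that {\bf C5} holds if
$q\le\kappa_0n$. In that case $\|\WW(\hat\gamma-\gamma_0)\|\le C\sqrt{m+\log n}$
with probability tending to one, and $K',C$ depend only on $K$.
\item[(b)] Let $X$ be centred Gaussian and let the logistic model hold with
$\theta_0=0$. Suppose that $k=o(n)$, $m/n\to\kappa>0$ and
$E(W^T\gamma_0)^2\to\sigma^2>0$, with $(\kappa,\sigma)$ strictly inside the
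region of \cite{casu20} where the MLE exists asymptotically. Then {\bf C5}
holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $\delta$-net of the unit sphere with at most $(3/\delta)^q$ points. If
$\|\XX\|\le C_0\sqrt n$ and $\|\XX v\|_1\ge2C_0\delta n$ on the net, then
$\|\XX v\|_1\ge C_0\delta n$ on the whole sphere.

(a) By H\"older's inequality, $E|v^TX|\ge c_0(K)>0$ for unit $v$. Hoeffding's
inequality for sub-Gaussian variables gives
$\Pr(\|\XX v\|_1<c_0n/2)\le2e^{-cn}$. Take $\delta=c_0/(4C_0)$; the union bound
over the net tends to zero if $\kappa_0$ is small. Next let
$\eta^0=\XX\beta_0$. By {\bf C2}, (F1) and \eqref{lev},
$\|\Pi_\cW r^0\|\le C\sqrt{m+\log n}$ with probability tending to one. For
$\Delta\in\cW$, the derivative of $\sum\ell_i$ at $\eta^0+\Delta$ in the
direction $\Delta$ is
\begin{equation}\label{radial}
\Delta^T(\pi(\eta^0+\Delta)-\pi(\eta^0))-\Delta^Tr^0 .
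\end{equation}
By Lemma \ref{lspread}(iii), it is positive on the sphere
$\|\Delta\|=C'\sqrt{m+\log n}$, if $C'$ is large and $\kappa_0$ is so small
that this radius is eventually below $\sqrt n$. By convexity the minimizer lies
inside the sphere.

(b) In this region $\kappa<1/2$. For unit $v$, the density of $\XX v$ is at
most one, so $\Pr(\|\XX v\|_1\le sn)\le(2sn)^n/n!\le(2es)^n$. The union bound
is $(3/\delta)^{n/2}(4eC_0\delta)^n$, which tends to zero for small $\delta$.
Finally, \cite[Lemma 3.1 of the arXiv version]{zha22} states that in this
setting $\hat\gamma^T\gamma_0/\|\gamma_0\|^2$ and the norm of the component of
$\hat\gamma$ orthogonal to $\gamma_0$ converge to finite constants. Hence
$\|\hat\gamma\|$ is bounded by a constant with probability tending to one.
\end{proof}

We can now extend Theorem \ref{old}.

\begin{theorem}\label{general}
Assume {\bf C1}, {\bf C2} and $q^4=o(kn^2)$. Then $T_n^\phi\approx\chi_k^2$.
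If the dimensions and the law of $(X,Y)$ are fixed, {\bf C1} can be replaced by
the requirement that $\Sigma$ be finite and positive definite.
\end{theorem}

\begin{proof}
Since $k\le q$, we have $q^3=o(n^2)$, and Lemma \ref{design}(a) applies. Take
$\eta^0=\XX\beta_0$ and put
\[
\bar g=n^{-1}\XX^Tr^0,\qquad\Omega=E[(r_1^0)^2X_1X_1^T],\qquad
J=E[d_1^0X_1W_1^T].
\]
By {\bf C1}, {\bf C2} and the Cauchy--Schwarz inequality, there is $C$ with
$E[(v^TX)^2;|X^T\beta_0|\le C]\ge1/2$ for all unit $v$. So the eigenvalues of
$\Omega$ and of $E[d_1^0X_1X_1^T]$ lie in $[c,1]$, as do the singular values of
$J$. The matrices
\[
B=(J^T\Omega^{-1}J)^{-1}J^T\Omega^{-1},\qquad A=\Omega^{-1}(I_q-JB)
\]
therefore have bounded norms. They satisfy $\Omega A+JB=I_q$ and $AJ=0$, and
$\Omega^{1/2}A\Omega^{1/2}$ is an orthogonal projection of rank $k$. We apply
Lemma \ref{key} with
\[
a=\XX A\bar g,\qquad u=\WW B\bar g,\qquad\eta=\eta^0+u .
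\]
Lemma \ref{poly}, with $s=4$ and $s=8$, gives
\[
\|a^2\|+\|u^2\|=O_p(q/\sqrt n),\qquad
\|a\|_\infty+\|u\|_\infty=O_p(n^{1/8}\sqrt{q/n})=o_p(n^{-1/24}).
\]
By (F2), the sample versions $\hat\Omega,\hat J$ are within $O_p(\sqrt{q/n})$
of $\Omega,J$. As $\|\bar g\|=O_p(\sqrt{q/n})$, the vectors
\[
\XX^T(r^0-d^0u-(r^0)^2a)=n(I_q-\hat JB-\hat\Omega A)\bar g,\qquad
\WW^T(d^0a)=n\hat J^TA\bar g
\]
have norm $O_p(q)$. By \eqref{eps} and \eqref{lev}, $\eps=O_p(q/\sqrt n)$, and
so $\eps^2\nu=o_p(1)$. Also $\ell^*=O_p(\sqrt{\log n})$, whence $\tau=o_p(1)$,
and \eqref{spread} holds for a constant $L$ with probability tending to one.
Lemma \ref{key}, \eqref{Q} and Lemma \ref{poly} now give
\begin{align*}
T_n^\phi&=n\bar g^T(2A-2AJB-A\Omega A)\bar g+O_p(q^2/n+q/\sqrt n)\\
&=n\bar g^TA\bar g+o_p(\sqrt k).
\end{align*}
Write $\Omega^{1/2}A\Omega^{1/2}=OO^T$ with $O^TO=I_k$. Lemma \ref{clt},
applied to $\zeta_i=O^T\Omega^{-1/2}X_ir_i^0$, proves the first claim.

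For a fixed law we use the same $a$ and $u$. Now \eqref{spread} follows from
the uniform law of large numbers on the unit sphere, and $\nu=o_p(1)$ because
$\max\|X_i\|^2=o_p(n)$. Since $\|a\|+\|u\|=O_p(1)$, we get
$\|a\|_\infty+\|u\|_\infty=o_p(1)$ and $\Lambda=1+o_p(1)$. The law of large
numbers for $\hat\Omega$ and $\hat J$ gives $\eps=o_p(1)$, and then
$T_n^\phi=n\bar g^TA\bar g+o_p(1)$. The central limit theorem finishes the
proof.
\end{proof}

Thus \eqref{H0} is rejected at asymptotic level $\alpha$ when
$T_n^\phi>\chi^2_{k,1-\alpha}$. The values $\theta_0$ that are not rejected
form a confidence region for $\theta$ with asymptotic coverage $1-\alpha$.

\subsection{Significance tests with many nuisance parameters}

Under {\bf C3} many more nuisance parameters are allowed. Let
$\hat\pi_i=\pi(W_i^T\hat\gamma)$ be the fitted probabilities under the null
hypothesis, and define
\begin{gather*}
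R=\operatorname{diag}(Y_i-\hat\pi_i),\qquad
D=\operatorname{diag}(\hat\pi_i(1-\hat\pi_i)),\\
P=\WW(\WW^TD\WW)^{-1}\WW^TD,\qquad M=I_n-P .
\end{gather*}

\begin{definition}
The corrected empirical phi-divergence test statistics are
$\hat c_nT_n^\phi$, where
\[
\hat c_n=\|RM\|_F^2\big/\|R\|_F^2 ,
\]
and $\hat c_n=1$ if this expression is undefined.
\end{definition}

The factor does not depend on $\phi$ and needs only one ordinary logistic fit.
It removes a bias of the sandwich variance, analogous to the one studied for
linear models in \cite{cat18}. In the proof we condition on $(W,Y)$ and use the
randomness of the tested covariates, an idea taken from \cite{can18,sur19}.

\begin{theorem}\label{signif}
Assume {\bf C1}--{\bf C3}.
\begin{enumerate}
\item[(a)] If $kq^2=o(n^2)$, then $T_n^\phi\approx\chi^2_k$.
\item[(b)] If {\bf C4} and {\bf C5} hold and $k^2q=o(n^2)$, then
$\hat c_nT_n^\phi\approx\chi_k^2$.
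\end{enumerate}
\end{theorem}

\begin{proof}
In case (a) we have $q=o(n)$, so {\bf C5} holds by Lemma \ref{design}. In both
cases $k^2q=o(n^2)$, and hence $k=o(n^{2/3})$. Take $\eta^0=\WW\hat\gamma$, so
that $\WW^Tr^0=0$. We work on the event that $\|\hat\gamma\|\le K'$,
$\|\WW\|\le C_0\sqrt n$ and $\|\WW v\|_1\ge n\|v\|/K'$ for all $v$. This event
depends only on $(W_i,Y_i)_{i\le n}$, and its probability tends to one. On it,
Lemma \ref{lspread} applies to $\cW$ and $\eta^0$.

\emph{Step 1: the largest loss.} For $\Delta\in\cW$ with $\|\Delta\|=\sqrt n$,
the derivative \eqref{radial} is at least $cn$. Deleting observation $i$
changes it by at most $\sqrt n$, and leaves $\WW$ of full rank by Lemma
\ref{lspread}(i). So for large $n$ the leave-one-out MLE $\hat\gamma_{(i)}$
exists, is unique, and has norm at most $2K'$. Adding the inequalities that
express the optimality of $\hat\gamma$ and of $\hat\gamma_{(i)}$ gives
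\[
\ell_i(\eta_i^0)\le\ell_i(W_i^T\hat\gamma_{(i)})
\le\log2+|W_i^T\hat\gamma_{(i)}| .
\]
The vectors $W_i$ and $\hat\gamma_{(i)}$ are independent. Hence, for large $C$,
the probability that $\|\hat\gamma_{(i)}\|\le2K'$ and
$|W_i^T\hat\gamma_{(i)}|>C\sqrt{\log n}$ is $O(n^{-2})$. It follows that
$\max_i\ell_i(\eta_i^0)=O_p(\sqrt{\log n})$.

\emph{Step 2: the trial point.} From now on, expectations are conditional on
$(W_i,Y_i)_{i\le n}$. The $Z_i$ are then independent, centred and sub-Gaussian,
with covariances $\Sigma_i$ whose eigenvalues lie in $[c,C]$. Put
\[
N=-\WW(\WW^TD\WW)^{-1}\WW^TR^2M,\qquad G=M^TR^2M-R^2 .
\]
By Lemma \ref{lspread}(ii), the matrices $P,N,G$ have bounded norms. Their
ranks are at most $2m$, and
\begin{equation}\label{orth}
\WW^TDM=0,\qquad\WW^T(DN+R^2M)=0 .
\end{equation}
Define
\[
S=\ZZ^Tr^0,\quad V_0=E[SS^T]=\sum(r_i^0)^2\Sigma_i,\quad
\hat V=\ZZ^TM^TR^2M\ZZ,\quad V=E\hat V .
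\]
Then $V=\sum(M^TR^2M)_{ii}\Sigma_i$. Since $RM$ differs from $R$ by a matrix of
rank at most $m$, the Eckart--Young theorem shows that $\|RM\|_F^2$ is at least
the sum of the $n-m\ge n/2$ smallest $(r_i^0)^2$. This sum is at least $cn$,
because $|r_i^0|\ge c$ on $\cI_0$ and $|\cI_0^c|\le n/16$. Hence the
eigenvalues of $V$ and $V_0$ lie in $[cn,Cn]$. Set
\[
t=V^{-1}S,\qquad z=\ZZ t,\qquad\mu=Ez,\qquad
a=Mz+P\mu,\qquad u=N(z-\mu).
\]
Then $a=z-P(z-\mu)\in\cX$ and $u\in\cW$. Moreover $t=\bar\zeta$ for the
sub-Gaussian vectors $\zeta_i=nr_i^0V^{-1}Z_i$, so $\|t\|=O_p(\sqrt{k/n})$.
Since $\mu_i=r_i^0\tr(V^{-1}\Sigma_i)$, we have $|\mu_i|\le Ck/n$ and
$\|\mu\|\le Ck/\sqrt n$.

We claim that, for each $e\in\RR^n$ depending only on $(W_i,Y_i)_{i\le n}$,
\begin{equation}\label{bil}
\|e^T(z-\mu)\|_{L^s}\le C_s\|e\|\sqrt{k/n},\qquad s\ge2 .
\end{equation}
Indeed, $e^Tz=n^{-1}\sum_{i,j}e_iZ_i^T\zeta_j$. By the Marcinkiewicz--Zygmund
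inequality, the centred diagonal part has $L^s$ norm at most $C_s\|e\|k/n$. The
off-diagonal part is four times the average, over all subsets
$\cI\subset\{1,\dots,n\}$, of
$(\sum_{\cI}e_iZ_i)^T(n^{-1}\sum_{\cI^c}\zeta_j)$. The two factors are
independent, so (F1) proves the claim. Applying \eqref{bil} to the rows of
$I_n$, $P$ and $N$, we obtain
\begin{equation}\label{sizes}
\begin{gathered}
\|a^2\|+\|u^2\|+\|z^2\|=O_p(k/\sqrt n),\qquad
\|a-z\|+\|u\|=O_p(\sqrt{mk/n}),\\
\|a\|_\infty+\|u\|_\infty=O_p(n^{1/8}\sqrt{k/n})=o_p(n^{-1/24}).
\end{gathered}
\end{equation}
The second bound uses $\|P\|_F^2+\|N\|_F^2\le Cm$.

\emph{Step 3: the hypotheses of Lemma \ref{key}.} By \eqref{orth},
$\|\Pi_\cW(Da)\|\le C\|\mu\|$. The vector $r^0-Du-R^2a$ is within $C\|\mu\|$ of
$y=r^0-(DN+R^2M)z$. Again by \eqref{orth}, $\WW^Ty=0$ and $M^TDN=0$, so
\[
\ZZ^Ty=(M\ZZ)^Ty=S-\hat Vt=(V-\hat V)t .
\]
By (F3), $\|V-\hat V\|=O_p(\sqrt{nk})$, and so $\|\XX^Ty\|=O_p(k)$. From
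\eqref{eps}, \eqref{lev} and \eqref{sizes} we get $\eps=O_p(k/\sqrt n)$. Hence
$\eps^2\nu=O_p(k^2(q+\log n)/n^2)=o_p(1)$. By Step 1 and \eqref{sizes},
$\tau=o_p(1)$. By {\bf C5}, \eqref{spread} holds for $\cX$ and $\eta^0+u$ with
probability tending to one. Thus $T_n^\phi=Q_f+O_p(k^2/n)$.

\emph{Step 4: evaluation of \eqref{Q}.} Let
$\omega=k^{3/2}q^{1/2}/n+k/\sqrt n$. Then $k^2/n\le\omega=o(\sqrt k)$. First,
\[
a^Tr^0=z^Tr^0=t^TVt,\qquad a^TDu=(P\mu)^TDu=O_p(\omega).
\]
Next, with $e=M^TR^2P\mu$, \eqref{bil} gives
\[
\|Ra\|^2=t^T\hat Vt+2e^Tz+\|RP\mu\|^2=t^T\hat Vt+O_p(k^2/n).
\]
Furthermore,
\[
t^T(\hat V-V)t=t^T(\ZZ^TR^2\ZZ-V_0)t+t^T(\ZZ^TG\ZZ-E[\ZZ^TG\ZZ])t .
\]
The first term is $O_p(\omega)$ by Lemma \ref{poly} in dimension $k$. By (F3),
the second is $O_p((k/n)(\sqrt{mk}+k))=O_p(\omega)$. Finally, the cubic sum in
\eqref{Q} differs from $\sum c_{1i}z_i^3$ by at most
\[
C(\|a^2\|+\|u^2\|+\|z^2\|)(\|a-z\|+\|u\|)=O_p(\omega),
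\]
and $\sum c_{1i}z_i^3=O_p(\omega)$ by Lemma \ref{poly}. Altogether,
\[
T_n^\phi=S^TV^{-1}S+o_p(\sqrt k).
\]

\emph{Step 5: conclusion.} By Lemma \ref{clt},
$S^TV_0^{-1}S+o_p(\sqrt k)\approx\chi_k^2$. We have
$V-V_0=\sum G_{ii}\Sigma_i$, and $\sum|G_{ii}|$ is at most the nuclear norm of
$G$, which is $O(m)$. Therefore $S^TV^{-1}S=S^TV_0^{-1}S+O_p(km/n)$, and this
proves (a). Under {\bf C4} all $\Sigma_i$ are equal, so $V=\hat c_nV_0$ with
$c\le\hat c_n\le C$. This proves (b).
\end{proof}

By Lemma \ref{design}, part (b) covers $k=o(\sqrt n)$ tested coefficients among
$q\le\kappa_0n$ covariates. For Gaussian covariates it covers every limiting
ratio $m/n$ below the existence threshold of the MLE.

The results carry over to the $(h,\phi)$-divergence statistics of \cite{fel21},
obtained by replacing $T_n^\phi$ with
\[
\frac{2n}{\phi''(1)h'(0)}\,h\Bigl(\frac{\phi''(1)T_n^\phi}{2n}\Bigr),
\]
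provided that $h(0)=0$, $h'(0)>0$ and $h$ is $C^2$ near $0$. Indeed, in both
theorems $T_n^\phi=O_p(k)$, so the change is $O_p(k^2/n)=o_p(\sqrt k)$.

\section{Size of the tests beyond the growth conditions}

We first show that the condition of Theorem \ref{signif}(a) marks the point at
which the correction becomes necessary.

\begin{theorem}\label{sharp1}
There is $\kappa_1=\kappa_1(K)>0$ with the following property. Suppose that the
logistic model is correct, {\bf C1}--{\bf C4} hold, $q\le\kappa_1n$ and
$k^2q=o(n^2)$. Then
\[
T_n^\phi\approx\chi_k^2\quad\text{if and only if}\quad kq^2=o(n^2).
\]
If the condition fails, then
$\limsup\Pr(T_n^\phi>\chi^2_{k,1-\alpha})>\alpha$ for each $\alpha\in(0,1)$. If
$kq^2/n^2\to\infty$, this probability tends to one.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{signif}(a). Take $\kappa_1\le\kappa_0$. Regard
$r=Y-\pi(\eta)$ and $d=\pi'(\eta)$ as functions of $(Y,\eta)$. For
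$\varphi\in\{d,d^2,r^2,dr^2\}$, put
\[
\hat H_\varphi=\frac1n\sum\varphi(Y_i,W_i^T\hat\gamma)W_iW_i^T,\qquad
H_\varphi=E[\varphi(Y,W^T\gamma_0)WW^T].
\]
Expanding $M=I_n-P$ gives
\begin{equation}\label{trace}
(1-\hat c_n)\|R\|_F^2=2\tr(\hat H_d^{-1}\hat H_{dr^2})
-\tr(\hat H_d^{-1}\hat H_{r^2}\hat H_d^{-1}\hat H_{d^2}).
\end{equation}
The next bounds hold with probability tending to one, with constants depending
only on $K$. Let $\delta_n=\sqrt{(m+\log n)/n}$. By Chebyshev's inequality,
$\sum\|W_i\|^4\le Cnm^2$. As $\varphi$ is Lipschitz in $\eta$, replacing
$\hat\gamma$ by $\gamma_0$ changes $\hat H_\varphi$ in nuclear norm by at most
\[
Cn^{-1}\|\WW(\hat\gamma-\gamma_0)\|\Bigl(\sum\|W_i\|^4\Bigr)^{1/2}
\le Cm\delta_n ,
\]
by Lemma \ref{design}(a). Together with (F2), this shows that
$\hat H_\varphi-H_\varphi$ has nuclear norm at most $Cm\delta_n$. All matrices
in \eqref{trace} and their population versions have bounded operator norms. We
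may therefore remove the hats at a cost of $Cm\delta_n$.

As the model is correct, $H_{r^2}=H_d$ and $H_{dr^2}=H_{d^2}$. As in the proof
of Theorem \ref{general}, their eigenvalues lie in $[c,1]$. So \eqref{trace} is
at least $\tr(H_d^{-1}H_{d^2})-Cm\delta_n\ge cm$ if $\kappa_1$ is small. Since
$\|R\|_F^2\le n$, we obtain $\hat c_n\le1-cm/n$. Theorem \ref{signif}(b) gives
\[
\Pr(T_n^\phi>\chi^2_{k,1-\alpha})\ge
\Pr\bigl(\chi_k^2>(1-cm/n)\chi^2_{k,1-\alpha}\bigr)-o(1).
\]
The critical value is of order $k$, so it has been lowered by at least a
constant times $\sqrt k\,m/n$ standard deviations. As $k^3=o(n^2)$, we have
$\sqrt k\,m/n=\sqrt k\,q/n-o(1)$, and the claims follow.
\end{proof}

For $k=1$, Theorem \ref{general} requires $q=o(\sqrt n)$. The next result shows
that this order cannot be improved, even in a correct model with independent
Gaussian covariates. In particular, the assumption $\theta_0=0$ cannot be
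dropped from Theorem \ref{signif}(a). The cause is the inflation of nonzero
coefficients, known for the MLE from \cite{suca19}.

\begin{theorem}\label{sharp2}
Let $k=1$ and $X\sim N(0,I_q)$, and let the logistic model hold with
$\theta_0=1$ and $\gamma_0=0$. If $m/\sqrt n\to\infty$ and $m\le n^{3/5}$, then
$T_n^\phi\to\infty$ in probability.
\end{theorem}

\begin{proof}
Here $W$ is independent of $(Z,Y)$. Take $\eta_i^0=Z_i$ and put
$\bar d=E\pi'(Z)$, $\gamma^*=\WW^Tr^0/(n\bar d)$ and $u=\WW\gamma^*$. Lemmas
\ref{poly} and \ref{clt} give
\[
n\|\gamma^*\|^2=(1+o_p(1))\,m/\bar d,\qquad\|u^2\|=O_p(m/\sqrt n),\qquad
\|u\|_\infty=o_p(n^{-1/24}).
\]
By (F2), $\|\WW^T(r^0-d^0u)\|=O_p(m)$. So
$\|\Pi_\cW r(\eta^0+u)\|=O_p(m/\sqrt n)$.

Fix $x>0$ and work on the event $T_n^\phi<x$. Then there are $\gamma$ and
weights $w$ with $\sum f(w_i)<x$ and $\XX^T(w\tilde r)=0$, where
$\tilde r=r(\eta^0+\WW\gamma)$. Since $f(w_i)\ge c\psi(w_i-1)$, we have
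$\|w-1\|\le C_x$. The constraint for $Z$ implies
\begin{equation}\label{score}
\sum Z_i\tilde r_i=-\sum Z_i(w_i-1)\tilde r_i=O_p(\sqrt n)=o_p(m).
\end{equation}
With $\Delta=\WW(\gamma-\gamma^*)$, the constraint $\Delta^T(w\tilde r)=0$ and
Lemma \ref{lspread}(iii) give
$c\min\{\|\Delta\|,\sqrt n\}\le\|\Pi_\cW r(\eta^0+u)\|+C_x$. Hence
$\|\Delta\|=O_p(m/\sqrt n)$ and $\|\gamma-\gamma^*\|=O_p(m/n)$. By \eqref{lev},
$\|\WW\gamma\|_\infty=o_p(n^{-1/24})$. Consequently
$\sum|Z_i||W_i^T\gamma|^3=o_p(m)$, and with $\xi=\sum Z_id_i^0W_i$,
\[
\sum Z_i\tilde r_i=\sum Z_ir_i^0-\gamma^T\xi
-\frac12\sum Z_i\pi''(Z_i)(W_i^T\gamma)^2+o_p(m).
\]
The first sum on the right is $O_p(\sqrt n)$. Given $(Z_i,Y_i)_{i\le n}$, the
product $\xi^T\gamma^*$ is a sum of $m$ i.i.d.\ terms with bounded variance and
mean $\sum Z_id_i^0r_i^0/(n\bar d)=o_p(1)$. Also $\|\xi\|=O_p(\sqrt{nm})$. Thus
$\gamma^T\xi=o_p(m)$. Applying (F2) to the remaining sum, we get
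\[
\sum Z_i\tilde r_i=\frac{m}{2\bar d}\,E[-Z\pi''(Z)]+o_p(m).
\]
Since $-z\pi''(z)>0$ for $z\ne0$, this is compatible with \eqref{score} only if
$\Pr(T_n^\phi<x)\to0$.
\end{proof}

\section{Conclusions}

We have extended the chi-square limit of the empirical phi-divergence test
statistics in logistic regression from a simple hypothesis in fixed dimension
to composite hypotheses in which both the tested and the nuisance dimensions
grow. The results hold for the global optimum of the profile problem, and the
growth conditions are the same for every smooth divergence.

The admissible number of nuisance parameters depends on the hypothesis. For one
tested coefficient it is $o(\sqrt n)$ in general, and $o(n)$ for a significance
test on a covariate with a linear conditional mean. Neither order can be
improved. Under {\bf C4} and {\bf C5}, the factor $\hat c_n$ restores the
chi-square limit of the significance test when the number of nuisance
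parameters is proportional to $n$.

Some questions remain open. We have proved the sharpness of $q^4=o(kn^2)$ only
for $k=1$, and we do not know whether $k^2q=o(n^2)$ is necessary for the
corrected statistics. The power and the finite-sample accuracy of the corrected
tests have not been studied here.

\end{document}
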